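# Beyond Validation: The Reliability of Learned WL Heuristics Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned heuristics are trained on small planning tasks and deployed on large ones, and it is an open challenge to say when they can be trusted to scale. We show that no algorithm can tell, even for a linear learner on one of its easiest benchmarks. The learner is WL-GOOSE, with four Weisfeiler-Leman iterations, Gaussian process regression on optimal plans, and greedy best-first search. The domain is Ferry. Given the training plans, it is undecidable whether the learned heuristic solves every task with $n$ objects within $8n^3$ expansions, or needs $2^{\Omega(n\log n)}$ expansions in the worst case. Hence no computable bound on the size of validation tasks certifies scaling. In contrast, the predictions of these models are determined by their values on tasks only quadratically larger than the training tasks.

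## 1 Introduction

Learning for planning aims to extract knowledge from small tasks that remains useful on much larger ones. WL-GOOSE (Chen, Trevizan, and Thiébaux 2024) does so with very simple tools. It counts Weisfeiler-Leman (WL) colours in a graph of the state, fits a linear model to costs along optimal plans, and runs greedy best-first search (GBFS). The theory of such models has concentrated on which states they can distinguish (Chen, Trevizan, and Thiébaux 2024; Drexler et al. 2024; Khandelwal and Sheth 2026).

Distinguishing power does not tell us whether a trained heuristic will scale. Chen et al. (2024) list generalisation theory and the choice of training data among the open challenges of the field. Chen (2025) finds no strong correlation between training metrics and coverage, and Gros et al. (2025) select policies by validating on tasks of growing size. Guarantees exist for other forms of knowledge. Finite tests certify plans for one-dimensional problems (Hu and Levesque 2010), finite data suffice for rule policies under bounded goal independence (Chen et al. 2026), and generated programs can come with completeness proofs (Stein et al. 2026). A linear function of finitely many local patterns looks like an ideal candidate for a similar guarantee.

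In this paper we show that there is no such general guarantee. We fix the learner and the Ferry domain of the 2023 International Planning Competition, where WL-GOOSE performs well. From any tile system we compute a training set of optimal plans. If the tiles admit no periodic tiling, the learned heuristic solves *every* Ferry task within $8n^3$ expansions. Otherwise it needs $2^{\Omega(n\log n)}$ expansions on some tasks, which matches the size of the state space up to a constant in the exponent. Both bounds hold for all tie-breaking rules. The proof has two parts. We first show that search can test for cycles that the features cannot see. We then show that regression on correct labels can be steered towards the required weights.

The closest result is that of Yang et al. (2026), who rule out computable length generalisation bounds for transformers. Following Chen, Ma, and Li (2025), they do so by proving that equivalence of models is undecidable. Undecidability results for graph neural networks also concern the function that the network computes (Sälzer and Lange 2023; Benedikt et al. 2024). That route is closed here, since equivalence of our models is decidable (Thm. 4.4). To our knowledge, this is the first undecidability result for the search effort of a learned heuristic on a fixed benchmark domain.

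We borrow three ideas. Tilings have been used to make local energy functions change behaviour at very large sizes (Bausch et al. 2018). Our analysis by plateaus and exits follows Hoffmann (2005) and Heusner, Keller, and Helmert (2017). Designing data to obtain given weights is machine teaching (Liu and Zhu 2016), although here neither the feature vectors nor the labels can be chosen freely.

## 2 Background and Notation

**Planning.** A Ferry task has cars and locations as its objects, and a goal atom $at(c,x)$ for each car $c$. The other predicates are *at-ferry*$(x)$, $on(c)$ and *empty-ferry*. The ferry can *sail* between any two locations, *board* a car at its location when empty, and *debark* the car it carries. Actions have unit cost and are reversible. We treat the objects and the goal as part of a state, so every state is also a task. Its optimal cost is $h^*(s)$.

A car is *served* if it is at its goal. Otherwise it is *bound for* its goal, and is either *aboard* or *waiting*. These three cases are its *status*. Its *ends* are its goal and, unless it is aboard, its location. A state is *empty* or *loaded* according to the ferry. In a loaded state, the *target* is the goal of the car aboard.

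GBFS repeatedly selects an open state of least heuristic value, stops if it is a goal, and otherwise expands it. Duplicates are discarded and ties are broken arbitrarily. Testing for goals at generation changes none of our bounds. A heuristic is *reliable* if the number of expansions is bounded by a polynomial in the number $n$ of objects, over all tasks and all tie-breaking.

**WL models.** The Instance Learning Graph (ILG) of Chen, Trevizan, and Thiébaux (2024) has a node for each object and each atom in the state or goal. An atom is joined to its $i$-th argument by an edge labelled $i$. All objects have the same initial colour $c^0$. An atom is coloured by its predicate and by whether it is an achieved goal, an unachieved goal or a non-goal. The colour $c^j(v)$ injectively encodes $c^{j-1}(v)$ and the multiset of pairs (edge label, previous colour) over the neighbours of $v$.

The vector $\phi(s)$ counts the colours of iterations $0,\dots,4$. A *model* is a function $h_{\mathbf w}(s)=\mathbf w\cdot\phi(s)$, where $\mathbf w$ is rational and has finite support. In particular, unseen colours are ignored.

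A *training set* is a finite multiset of tasks with optimal plans. Every state on every plan is an example, labelled by its remaining cost. Gaussian process regression (GPR) with the dot product kernel returns the minimiser of

$$\sum_{s}\bigl(\mathbf w\cdot\phi(s)-h^*(s)\bigr)^2+\sigma^2\|\mathbf w\|^2 .$$

We fix any rational $\sigma^2\ge0$, and take the minimiser of least norm if $\sigma=0$. The result always lies in the span of the training vectors.

**Tilings.** A tile system is a finite nonempty set $T$ with relations $H,V\subseteq T^2$. A *periodic tiling* is a map $t:(\mathbb Z/m)^2\to T$, for some $m\ge1$, such that $(t(i,j),t(i+1,j))\in H$ and $(t(i,j),t(i,j+1))\in V$ for all $i,j$. Whether one exists is undecidable (Gurevich and Koryakov 1972). The systems that have one are recursively enumerable, so those that have none are not.

## 3 WL Features for Ferry

In this section we describe what the features see, and use them to build a model from a tile system.

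The *profile* of a location is the triple $(a,u,g)$ counting the cars waiting there, bound for it, and served there. Its *degree* is $a+u+g$. Its *type* is its profile together with whether the ferry is there. The colour $c^j(v)$ *shows* a location $x$ if $v$ is at distance less than $j$ from $x$ in the ILG.

**Lemma 3.1** (Four iterations see the two ends of a car).

(a) *A colour of a location or of its at-ferry atom shows at most that location. A colour of a car or of one of its atoms shows at most the ends of that car. Each colour determines the types of the locations it shows. It is determined by the iteration, the kind of node, the status of the car if there is one, and the type of each location shown together with whether it is the target.*

(b) *The number of locations of a given type that are, or are not, the target is a feature. So is the number of waiting cars with given types at both ends for which a specified end is, or is not, the target.*

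(c) *If the colours in a set show only locations of degree at most $\Delta\ge1$, one action changes their counts by $O(\Delta)$ in total.*

*Proof.* The ILG is bipartite and all objects start with one colour. Hence objects gain information only in odd iterations, and atoms only in even ones. Iteration 1 gives each location its type and each car its status. Iteration 2 passes these to the adjacent atoms. Iteration 3 gives each car the types of its ends, and tells each location whether a car bound for it is aboard. Iteration 4 passes this to the atoms. This proves (a). For (b), use $c^3$ of the location, or $c^4$ of the car's *at* atom for the specified end.

An action moves at most one car, and changes the type or the role as target of at most two locations. Apart from $O(1)$ nodes, any colour that changes therefore shows one of these two locations. Only $O(\Delta)$ nodes lie within distance 3 of a location of degree at most $\Delta$, which gives (c). ∎

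Fix a tile system $T$. We identify the numbers $1,\dots,4|T|$ with the pairs in $T\times(\mathbb Z/2)^2$, and call them *labels*. A label thus consists of a tile and a parity. A location is

- *full* if its profile is $(6,7,g)$ for a label $g$;
- *vacant* if its profile is $(5,7,g)$ for a label $g$;
- *bare* if its profile is $(0,0,0)$.

Full and vacant locations are *sites*. Consider a car that waits at a site labelled $(t,p)$ and is bound for a site labelled $(t',p')$. It has direction $\mathsf E$ if $p'-p=(1,0)$ and $(t,t')\in H$. It has direction $\mathsf N$ if $p'-p=(0,1)$ and $(t,t')\in V$. It has direction $\mathsf D$ if $p'-p=(1,1)$. Other cars have no direction.

A loaded state with target $y$ is

- *guarded* if $y$ is full;
- *locked* if $y$ has profile $(1,1,0)$ and the car waiting at $y$ is bound for a full location;
- *free* otherwise.

A free state has *arrived* if the ferry is at $y$ and $y$ has profile $(0,1,0)$ or $(1,1,0)$.

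In a guarded state, let $d_{\mathsf E},d_{\mathsf N},d_{\mathsf D}$ count the cars of each direction waiting at $y$. Let $\mu$ count the cars bound for $y$ that wait at vacant locations. Put

$$Q=(d_{\mathsf E}-2)+7(d_{\mathsf N}-2)+49(d_{\mathsf D}-2)+343(\mu-1).$$

We have $d_{\mathsf E}+d_{\mathsf N}+d_{\mathsf D}\le6$ and $\mu\le6$. Reading the counts as digits in base 7 gives

$$|Q|\le1895,\qquad \mu=0\Rightarrow Q<0,\qquad Q=0\iff(d_{\mathsf E},d_{\mathsf N},d_{\mathsf D},\mu)=(2,2,2,1).\tag{1}$$

**Definition 3.2.** Let the ferry be at $x$, and let $y$ be the target if there is one. Let $U$ count the unserved cars and $F$ the full locations. The following counts are $0$ when their condition fails.

- If $x$ is full and not the target, $A$ counts the $\mathsf D$-cars bound for $x$ that wait at vacant locations.
- If the state is guarded and $x$ is vacant, $B$ counts the cars bound for $y$ that wait at $x$.
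- If the state is guarded and $x$ is full, $C$ counts the cars bound for $x$ that wait at $y$.

With $[\cdot]$ denoting an indicator, the *level* $\Lambda$, the *offset* $r$ and the heuristic $h_T$ are

$$\begin{aligned}
\Lambda&=6U+F-2[\text{free}]-2[\text{arrived}]+[\text{guarded}],\\
r&=-[x\text{ bare}]-2A+2[\text{locked}]+[\text{guarded}]\,(3\pm20Q-40000B+2C),\\
h_T&=10^6\Lambda+r .
\end{aligned}$$

The sign of $20Q$ is minus if $x=y$ and plus otherwise.

The function $h_T$ is a model. Indeed, $U$ and $[\text{loaded}]$ count initial colours, and $[\text{free}]=[\text{loaded}]-[\text{locked}]-[\text{guarded}]$. The terms $F$, $[\text{guarded}]$ and $[x\text{ bare}]$ count locations as in Lemma 3.1(b), while $[\text{locked}]$ and $A$ count waiting cars. The term $[\text{arrived}]$ is a difference of two such counts. Each term multiplied by $[\text{guarded}]$ counts the full target or waiting cars with the full target as an end, and the sign can be read from the target's type. All colours used show only locations of degree at most $13+4|T|$.

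The idea is that full locations form a grid, with two cars along each east, north and diagonal edge. WL colours cannot check that the triangles of this grid close. However, boarding a car marks two locations, the vacancy and the target, and sailing marks a third. The terms $A$ and $C$ cancel when these three form a triangle. Any defect in the grid opens a route along which the search makes progress.

A *voyage* is a maximal set of loaded states that differ only in the ferry's location. Being free, locked or guarded is a property of the voyage, as is $Q$. Sailing preserves the level, except that arriving lowers it by 2 and leaving an arrived state raises it by 2. The definition gives the following changes of level under debarking, where the last three columns concern locations other than the target. Boarding reverses these changes.

| Voyage | At the target | At a vacant location | At a full location | Elsewhere |
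|---|---|---|---|---|
| free | negative | $+3$ | $+1$ | $+2$ |
| locked | negative | $+1$ | $-1$ | $0$ |
| guarded | negative | $0$ | $-2$ | $-1$ |

Goal states have level $0$, and all other states have positive level. Empty states satisfy $-14\le r\le0$. All states satisfy $|r|<300000$, so a lower level always means a lower value of $h_T$.

## 4 Theoretical Results

We say that a heuristic *encodes* $T$ if both of the following hold for all tie-breaking.

1. If $T$ has no periodic tiling, GBFS expands at most $8n^3$ states on every task with $n$ objects.
2. If $T$ has one, then for every large $n$ there is a task with $n$ objects on which GBFS expands $2^{\Omega(n\log n)}$ states. The implied constant depends on $T$.

We first show that $h_T$ and all nearby models encode $T$. We then show that GPR learns such a model, up to scale, from a suitable training set.

### Search

An *exit* is a state with a successor of lower level. A voyage is *leaky* if it is guarded and $Q\ne0$.

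**Lemma 4.1** (Voyages either leak or offer no way across).

(a) *A leaky voyage contains an exit with $r\le-17$.*

(b) *In any other voyage, at most one state has both $r\le0$ and a debark successor of the same level. If there is such a state, the voyage is guarded.*

*Proof.* (a) If $Q>0$, place the ferry at the target. If $Q<0$, place it at a location that is not a site. Such a location exists: the sum of $u-a$ over all locations is 1, each site contributes at least 1, and there are at least two locations because cars wait at the target. In both cases $A=B=C=0$, so $r\le3-20$, and debarking lowers the level.

(b) In a free voyage, debarking always changes the level. In a locked voyage it preserves the level only away from sites, where $r\ge1$. In a guarded voyage with $Q=0$ it does so only at vacant locations, where $r=3-40000B$. Since $\mu=1$, only one of these has $B>0$. ∎

**Lemma 4.2** (Only a tiling can block progress). *Suppose that $T$ has no periodic tiling. Then every empty non-goal state has a path to an exit along which the level is constant and $r\le0$.*

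*Proof.* Suppose that $s$ has no such path. The empty ferry can sail anywhere at constant level with $r\le0$. Hence boarding a car never lowers the level, wherever the car is.

Boarding a waiting car into a free voyage would lower the level. So every location with $u>0$ is full or has profile $(1,1,0)$, and in particular none is vacant. Some car is waiting, and boarding it gives a guarded or locked state. In either case some location has $u=7$. Boarding a waiting car does not change $u$, so this location is full in $s$.

Take any car waiting at a full location $z$, and let $y$ be its goal. Boarding it makes $z$ the only vacant location. By the table, the new state is guarded and has the same level, so $y$ is full. Moreover $B=\mu$ and $r=3+20Q-40000\mu$. By (1), this is negative both for $\mu=0$ and for $\mu>0$. Lemma 4.1(a) now forces $Q=0$. Thus, in $s$,

- exactly two cars wait at $z$ for $y$, and
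- exactly two cars of each direction wait at $y$.

Let $K$ be the set of goals of cars that wait at full locations. It is nonempty and consists of full locations. Cars with the same location and goal have the same direction. By the two facts above, the two $\mathsf E$-cars at any $z\in K$ therefore share a goal $\mathsf E(z)\in K$. Define $\mathsf N(z)$ and $\mathsf D(z)$ in the same way.

Let $z\in K$, $y\in\{\mathsf E(z),\mathsf N(z)\}$ and $x=\mathsf D(z)$. These locations have distinct parities. Board a car for $y$ at $z$ and sail to $x$. The resulting state is an exit with $A=2$ and $r=-1+2C$. Hence $C>0$, so some car waits at $y$ for $x$. All six cars at $y$ have a direction, and parity determines which one this car has. We obtain

$$\mathsf N(\mathsf E(z))=\mathsf D(z)=\mathsf E(\mathsf N(z)).$$

So $\mathsf E$ and $\mathsf N$ are commuting maps on the finite set $K$. Choose $m\ge1$ such that $\mathsf E^m$ and $\mathsf N^m$ are idempotent. Both fix $z_0=\mathsf E^m\mathsf N^m(z)$. Assigning to $(i,j)$ the tile of $\mathsf E^i\mathsf N^j(z_0)$ gives a periodic tiling, a contradiction. ∎

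A nearby exit does not by itself bound GBFS, which might wander through a large plateau first. The next proof excludes this. It also tolerates errors that accumulate along paths, which we need for training.

**Theorem 4.3** (Every model close to $h_T$ encodes $T$). *Let $h$ be a model such that no action changes $h-h_T$ by more than $1/20$. Then $h$ encodes $T$.*

*Proof.* **[No tiling, $h=h_T$]** Let the task have $c\ge1$ cars and $\ell$ locations. Divide a run into *phases* according to the least level $\lambda$ of a generated state. A phase ends with the expansion that lowers $\lambda$. Once $\lambda=0$, a goal is selected immediately.

Fix a phase with $\lambda>0$. Its *seeds* are the states of level $\lambda$ present at its start. Its *root* is the state whose expansion generated them. In the first phase, the initial state is both root and seed. The level changes listed in Sec. 3 show that the seeds are either one empty state, or loaded states in at most $c$ voyages. They also show that a guarded seed must be the initial state.

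If a path leads from a generated state to an unexpanded one, some state on it is open. No exit of level $\lambda$ is expanded before the last step of the phase. This gives three facts about the phase.

(i) Only states of level $\lambda$ are expanded. Indeed, each seed has a path to an exit within this level. For an empty seed use Lemma 4.2. A loaded seed is either an exit or becomes one by sailing to the target.

(ii) Once an empty state of level $\lambda$ has been generated, only states with $r\le0$ are expanded, by Lemma 4.2.

(iii) Once a state of a leaky voyage has been expanded, no empty state is expanded. This follows from Lemma 4.1(a), since empty states have $r\ge-14$.

Call the positions of the cars in an empty state its *placement*. We claim that the empty states expanded in the phase have at most two placements. Let $P_0$ be the placement of the first generated empty state of level $\lambda$. That state is a seed or is generated from a seed's voyage.

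Suppose that a state with placement $P\ne P_0$ is expanded. The first state with placement $P$ was generated by debarking from some state $t$. By (ii), $r(t)\le0$, and by (iii), the voyage of $t$ is not leaky. So this voyage is guarded, and $t$ is the unique state given by Lemma 4.1(b).

If the voyage contained no seed, its first expanded state $t'$ would have been generated by boarding from an empty state of level $\lambda$. Then $r(t')\le0$ by (ii), and debarking from $t'$ preserves the level, so $t'=t$. The placement $P$ would then have been generated before $t$, a contradiction. Hence the voyage contains a guarded seed, which is the initial state. This determines $t$ and $P$, and proves the claim.

Every state expanded in the phase therefore lies in a seed's voyage, has one of two placements, or lies in a voyage boarded from one of these placements. There are at most $(3c+2)\ell\le5n^2/4$ such states. The initial level, and hence the number of phases, is at most $6c+\ell+1\le6n$. The total is below $8n^3$.

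**[No tiling, general $h$]** The description above also bounds distances from the root. Seeds are within 1 action, their voyages within 2, the two placements within 4, and all states expanded in the phase within 6.

We show by induction that a run with $h$ is also a run with $h_T$. Let $s$ be an open state minimising $h_T$, and let $s'$ be an open state with $h_T(s')>h_T(s)$. Put $i=\Lambda(s')-\Lambda(s)\ge0$. Each phase lowers $\lambda$, so $s'$ was generated at most $i+1$ phases before the current one. Consecutive roots are within distance 6, and actions are reversible. Thus $s$ and $s'$ are within distance $6+6(i+1)+7=19+6i$.

The difference $h_T(s')-h_T(s)$ is at least 1 if $i=0$, and at least $400000\,i$ otherwise. In both cases it exceeds $(19+6i)/20$. So $h(s')>h(s)$, and GBFS with $h$ selects a minimiser of $h_T$.

**[Tiling]** Take a tiling of $(\mathbb Z/m)^2$, where $m$ may be any even multiple of a period. For each cell $z$, create

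- a location $z$, with as many served cars as the label of its tile and parity;
- two cars at $z$ for each of $z+(1,0)$, $z+(0,1)$ and $z+(1,1)$;
- an *anchor* location, with one car waiting there for $z$;
- a *token* car, bound for this anchor.

Add at least $m^2+1$ further locations, called *docks*. An *arrangement* places the tokens at distinct docks. In every arrangement the cells are full and the anchors have profile $(1,1,0)$. The initial state is an arrangement with the empty ferry at cell $(0,0)$.

Let the *trap* consist of the following states:

(α) empty states that are arrangements, which have $r\le0$;

(β) states obtained from (α) by boarding a waiting car at a cell, which have $Q=0$ and $r<0$;

(γ) states obtained from (α) by boarding a token and possibly sailing to another bare dock, which are locked and have $r=1$.

All these states have the same level. We check that each successor outside the trap has either a higher level, or the same level and $r\ge2$.

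- From (α), the remaining actions board a served car or an anchor's car. Both raise the level.
- From (β), debarking returns to (α), so consider a sail from the vacant cell $z$ to some $x$. Then $Q=B=0$. We have $A>0$ only if $x=z+(1,1)$ is not the target, and then $A=C=2$. Hence $r\ge2$.
- From (γ), debarking leads to (α), and sailing to a location that is not bare gives $r=2$.

So, in terms of $h_T$, every outside successor exceeds every trap state by at least 1. Each of these states is within three actions of a state isomorphic to the initial state, and models are invariant under isomorphism. Passing from $h_T$ to $h$ therefore shrinks the gap by at most $6/20$. Thus GBFS expands all trap states reachable within the trap before it selects any other state. None of them has a goal successor.

Within the trap, any token can move to any bare dock. As there is a spare dock, all arrangements are reached, and there are at least $(m^2)!$ of them. The construction needs at most $(4|T|+11)m^2+1$ objects. Given a large $n$, take the largest admissible $m$ for which this is at most $n$, and add docks until there are $n$ objects. Then $(m^2)!=2^{\Omega(n\log n)}$. ∎

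### Predictions

We next show that the values of a model, unlike its search behaviour, are settled by small tasks. Fix $\Delta\ge2$. A location is *large* if its degree exceeds $\Delta$. A colour is *large* if it shows a large location, and *small* otherwise. There are finitely many small colours, and $\phi_\Delta$ denotes the restriction of $\phi$ to them.

**Theorem 4.4** (Small tasks determine all predictions). *Each $\phi_\Delta(s)$ is a linear combination of vectors $\phi_\Delta(s')$, where $s'$ has at most $32\Delta^2$ objects and arises from $s$ by deleting objects. Hence two models supported on small colours agree everywhere if they agree on states of this size.*

*Proof.* The *view* of a location is the symbol "large" if it is large. Otherwise it is its type together with whether it is the target. By Lemma 3.1(a), $\phi_\Delta(s)$ is a sum of three kinds of terms: one depending on whether the ferry is empty, one per location depending on its view, and one per car depending on its status and the views of its ends.

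We use induction on the number of objects, so let $s$ have more than $32\Delta^2$. Suppose that some car $o$ is not aboard. Deleting $o$ changes only the views of its ends of degree at most $\Delta+1$. For each end of $o$, select $\Delta+2$ cars with that end, or all of them if there are fewer. Do the same once more for the other ends of the selected cars. This treats at most $2\Delta+6$ locations.

Let $s'$ keep the selected cars, $o$, any car aboard, all their ends, and the ferry's location. It has at most $3((2\Delta+6)(\Delta+2)+2)+1\le32\Delta^2$ objects. Each treated location has the same view in $s$ and $s'$, both before and after deleting $o$. Every term that changes is present in $s'$. Therefore

$$\phi_\Delta(s)=\phi_\Delta(s-o)+\phi_\Delta(s')-\phi_\Delta(s'-o).$$

If there is no such car, let $o$ be a bare location without the ferry. The same identity holds when $s'$ keeps $o$, the ferry's location, and any car aboard with its goal. In both cases, induction applies to $s-o$. ∎

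### Training

GPR can only return vectors in the span of feature vectors. Projecting the weights of $h_T$ onto such a span may change the model on tasks with unseen colours. We avoid this by spreading the unwanted weight over many colours.

**Lemma 4.5** (Every model is close to one in the span of states). *Let $\mathbf w$ be supported on small colours, and let $\varepsilon>0$ be rational. We can compute a finite set $S$ of states and a rational $\mathbf v\in\operatorname{span}\phi(S)$ such that no action changes $h_{\mathbf v}-h_{\mathbf w}$ by more than $\varepsilon$. Moreover, $h_{\mathbf v}=h_{\mathbf w}$ on states in which no car waits at a large location.*

*Proof.* Project $\mathbf w$ orthogonally onto the span of all $\phi_\Delta(s)$. This preserves $h_{\mathbf w}$. By Thm. 4.4, we can compute the projection as a finite rational combination $\sum_i\alpha_i\phi_\Delta(s_i)$.

For $k\in\mathbb N^3$, obtain $s[k]$ from $s$ by giving each large location $k_1$ new waiting cars, $k_2$ new cars bound for it, and $k_3$ new served cars. Each new unserved car has its own new location as its other end. Old locations keep their views, so $\phi_\Delta(s[k])$ is affine in $k$. Hence

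$$\mathbf v=\sum_i\alpha_i\,M^{-3}\sum_{k\in\{1,\dots,M\}^3}\bigl(2\phi(s_i[k])-\phi(s_i[2k])\bigr)$$

agrees with the projected $\mathbf w$ on small colours.

A large colour of $s_i[k]$ determines the type of an enlarged location. Given that location, its type determines $k$. So the colour occurs for $O(1)$ values of $k$, and $O(M)$ times for each, where the constants do not depend on $M$. Its weight in $\mathbf v$ is thus $O(M^{-2})$.

These colours show only locations of degree $O(M)$. By Lemma 3.1(c), an action changes their total contribution by $O(1/M)$, which is at most $\varepsilon$ for a computable $M$. Each of them shows a large location with a waiting car, which gives the last claim. ∎

To control the labels, we use parts of a task whose cost the features cannot see. A *cycle* of length $k\ge2$ consists of $k$ new locations in cyclic order, each with one car bound for the next. By Lemma 3.1, adding it to a state adds $k\psi$ to $\phi$, for a fixed integer vector $\psi$.

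**Lemma 4.6** (Each cycle costs one extra action). *Adding a cycle of length $k$ to a state increases $h^*$ by exactly $3k+1$.*

*Proof.* For the upper bound, solve the old task, sail to the cycle and follow it.

Conversely, take a plan for the enlarged task. Let $x$ be the location from which the ferry first enters the cycle, and map all locations of the cycle to $x$. Delete all boarding and debarking of the cycle's cars. If such a car is boarded only once, its trip starts and ends on the cycle, so delete the sails of that trip too. Finally delete all sails from $x$ to $x$.

What remains solves the old task. Each car of the cycle accounts for at least three deleted actions, and the first sail into the cycle accounts for one more. ∎

Consider a task in which all cars are served except those of one cycle, and the empty ferry is on that cycle. We call the plan that follows the cycle *tight*. It is optimal, because every waiting car needs three actions.

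**Lemma 4.7** (Optimal plans can teach a model). *Let $S$ be a finite nonempty set of states, and let $\mathbf v\in\operatorname{span}\phi(S)$ be rational, with $h_{\mathbf v}=h^*$ along all tight plans. Let $\mathcal X$ be any training set. We can compute a finite set of colours with the following property. For every rational $\delta>0$, we can compute a training set containing $\mathcal X$ from which GPR learns a vector supported on these colours and within distance $\delta$ of $\mathbf v$.*

*Proof.* Add the states of $\mathcal X$ to $S$. Fix an optimal action in each non-goal state, and close $S$ under these actions. Each $s\in S$ now has a chosen optimal plan within $S$.

A *singleton* is a location with one served car and nothing else. Consider the tight plans whose solved part comes from a goal state of $S$, together with any number of singletons. Let $W$ be the span of the feature vectors along these plans.

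The space $W$ is already spanned along the finite family $\mathcal B$ of such plans with cycle length at most 4 and at most one added singleton. Indeed, differences of their initial states give $\psi$ and the vector of a singleton. In any state along a longer cycle, we can either delete a finished singleton, or contract a car between two untouched locations, which subtracts $\psi$. Both operations give a state along a shorter cycle.

Put $Z=W+\operatorname{span}\phi(S)$, and let $P$ be the orthogonal projection onto $W$. All training vectors will lie in $Z$, which fixes the set of colours.

**[Fixing the model on $W$]** For an integer $q\ge2$, let $\mathcal P_1$ consist of $q^6$ copies of $\mathcal B$ and one long plan. The long plan has a solved part taken from $\mathcal B$ and $q^3$ cycles of length $q$. It starts on the first cycle and solves them in turn, which is optimal by Lemma 4.6. Its feature vectors lie in $W$, because finished cycles are singletons and untouched cycles add multiples of $\psi$.

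Let $\mathbf u\in W$ be the least squares solution for $\mathcal P_1$. The model $h_{\mathbf v}+U/q$ has error $O(1/q)$ on $\mathcal B$. Its error on the long plan is at most 1, since there $h^*-h_{\mathbf v}$ counts the cycles not yet entered. Its total squared error is therefore $O(q^4)$, and so is that of $\mathbf u$.

It follows that the squared error of $\mathbf u$ on one copy of $\mathcal B$ is $O(q^{-2})$. Hence $\|\mathbf u-P\mathbf v\|=O(1/q)$. It also follows that the error of $\mathbf u$ at the start of the long plan is $O(q^2)$. That state has label $3q^4+q^3-1$, and its feature vector is $q^4\psi$ plus a fixed vector. Thus

$$\theta:=\mathbf u\cdot\psi=3+1/q+O(q^{-2}).$$

Choose $q$ such that $3<\theta<7/2$ and $\|\mathbf u-P\mathbf v\|\le\delta/2$. Put $\mathbf v'=\mathbf v+\mathbf u-P\mathbf v\in Z$. Since $P\mathbf v'=\mathbf u$, the vector $\mathbf v'$ minimises the squared error $L_1$ on $\mathcal P_1$.

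**[Cancelling the remaining gradient]** Let $s\in S$, and let $Y$ be a collection of $j$ cycles of total length $b$. Add $Y$ to $s$, follow the chosen plan of $s$, and then solve the cycles. This plan is optimal by Lemma 4.6.

Along its first part, adding $Y$ changes each feature vector by $b\psi\in W$. It changes each error $h_{\mathbf v'}-h^*$ by

$$e(Y)=(\theta-3)b-j.$$

Along the rest of the plan, the feature vectors lie in $W$. Modulo $W$, half the gradient of the plan's squared error at $\mathbf v'$ is therefore $G(s)+e(Y)\Phi(s)$, where

$$G(s)=\sum_t\bigl(h_{\mathbf v'}(t)-h^*(t)\bigr)\phi(t),\qquad\Phi(s)=\sum_t\phi(t),$$

and $t$ ranges over the chosen plan of $s$.

Taking differences along plans shows that the vectors $\Phi(s)$ span $\operatorname{span}\phi(S)$. So there are rationals $R_s$ with $\sum_s(G(s)+R_s\Phi(s))=0$. One long cycle makes $e(Y)$ arbitrarily large, and many cycles of length 2 make it arbitrarily negative. Each $R_s$ is thus a rational convex combination of two values $e(Y)$.

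Clearing denominators gives a training set $\mathcal P_2$, with equally many plans for each $s$, whose squared error $L_2$ satisfies $\nabla L_2(\mathbf v')\in W$. The examples of $\mathcal P_1$ and $\mathcal P_2$ together span $Z$.

**[Combining]** Train on $N^2$ copies of $\mathcal P_1$, $N$ copies of $\mathcal P_2$, and $\mathcal X$. Write the result as $\mathbf v'+\mathbf d$ with $\mathbf d\in Z$. There are constants $\kappa,\kappa'>0$, independent of $N$, such that

- the quadratic part of $L_1$ is at least $\kappa\|P\mathbf d\|^2$;
- the quadratic part of $L_1+L_2$ is at least $\kappa\|\mathbf d\|^2$;
- $|\nabla L_2(\mathbf v')\cdot\mathbf d|\le\kappa'\|P\mathbf d\|$.

The regulariser and the error on $\mathcal X$ are nonnegative, and their values at $\mathbf v'$ do not depend on $N$. Comparing the objective at $\mathbf v'+\mathbf d$ and at $\mathbf v'$, and dividing by $N$, gives

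$$(N-1)\kappa\|P\mathbf d\|^2-\kappa'\|P\mathbf d\|+\kappa\|\mathbf d\|^2\le O(1/N).$$

The first two terms sum to at least $-\kappa'^2/(4\kappa(N-1))$. Hence $\|\mathbf d\|^2=O(1/N)$, and $\|\mathbf d\|\le\delta/2$ for large $N$. All conditions on $q$ and $N$ can be checked in rational arithmetic, so suitable values can be found by enumeration. ∎

We can now prove the main result.

**Theorem 4.8** (WL-GOOSE can be trained to encode any tile system). *Given a tile system $T$ and a training set $\mathcal X$ for Ferry, we can compute a training set containing $\mathcal X$ such that the heuristic learned by GPR encodes $T$.*

*Proof.* Let $\Delta=13+4|T|$, and let $\mathbf w$ represent $h_T/(2\cdot10^6)$ as in Sec. 3. Along a tight plan no location is full, the ferry is never at a bare location, and every target has profile $(0,1,0)$ or $(1,1,0)$. On these states,

$$h_{\mathbf w}=3U-[\text{loaded}]-[\text{ferry at the target}]=h^*.$$

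Apply Lemma 4.5 with $\varepsilon=1/(8\cdot10^7)$. No car waits at a large location along a tight plan, so the resulting $\mathbf v$ satisfies the hypothesis of Lemma 4.7. By Lemma 3.1(c), we can choose $\delta$ such that, for the learned vector $\hat{\mathbf v}$, no action changes $h_{\hat{\mathbf v}}-h_{\mathbf v}$ by more than $\varepsilon$.

Then no action changes $2\cdot10^6\,h_{\hat{\mathbf v}}-h_T$ by more than $1/20$. Positive scaling does not affect GBFS, so Thm. 4.3 completes the proof. ∎

**Corollary 4.9** (Reliability can be neither decided nor validated).

(a) *The set of Ferry training sets from which GPR learns a reliable heuristic is not recursively enumerable. Neither is the set of reliable models.*

(b) *Let $f$ be any computable function from training sets to integers. There is a training set $\mathcal P$ whose learned heuristic solves every task with $n\le f(\mathcal P)$ objects within $8n^3$ expansions, but needs $2^{\Omega(n\log n)}$ expansions in the worst case.*

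*Proof.* The heuristic of Thm. 4.8 is reliable exactly when $T$ has no periodic tiling. This gives (a).

If (b) failed for $f$, we could compute $\mathcal P$ from $T$ and inspect the finitely many runs of GBFS on tasks with at most $f(\mathcal P)$ objects, up to renaming. They would all respect the bound $8n^3$ exactly when $T$ has no periodic tiling. This would decide the tiling problem. ∎

## 5 Discussion

### Would a perfect fit or the Bayesian variance reveal the failure?

Chen, Trevizan, and Thiébaux (2024) observe that the GPR variance correlates with heuristic error, and propose using it to improve search. If single states may serve as examples, neither the training error nor the variance need give any warning.

**Proposition 5.1.** *Let $\sigma=0$. Given $T$, we can compute a finite set of states labelled by $h^*$ such that the learned heuristic has zero training error and encodes $T$. Its posterior variance is zero on every trap state.*

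*Proof.* Take $\Delta$ as in Thm. 4.8, with $S$ and $\mathbf v$ from its application of Lemma 4.5. Add to $S$ all states with at most $32\Delta^2$ objects, up to renaming. Scale $\mathbf v$ by a positive factor to an integer vector, and put $\theta=\mathbf v\cdot\psi>0$. Choose a prime $q>2\theta$ and an integer $J$ such that $p=J\theta-3q$ satisfies $0<p<q/2$. Let $\mathbf v'=(J/q)\mathbf v$. By Thm. 4.3, $h_{\mathbf v'}$ encodes $T$.

By Lemma 4.6, $h_{\mathbf v'}$ is exact on $s$ extended by $j$ cycles of total length $b$ if and only if

$$qj-pb=q\bigl(h_{\mathbf v'}(s)-h^*(s)\bigr).$$

The right side is an integer and $\gcd(p,q)=1$, so an integer solution exists. Adding multiples of $(p,q)$ to $(j,b)$ ensures $j\ge1$ and $b\ge2j$.

For each $s\in S$, use the states given by two consecutive such solutions as examples. Their span contains $\psi$ and $\phi(S)$, and hence $\mathbf v'$. So $\mathbf v'$ is the interpolant of least norm. The posterior variance at a state is the squared distance of its feature vector from this span. Trap states have no large location, so this distance is zero by Thm. 4.4. ∎

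### What do the results leave open?

Our results concern the worst case. The training sets are constructed, including the choice among optimal plans, although they may contain any given data. We make no claim about models trained and tested on the competition's random generator.

Thm. 4.3 does not depend on the learner, and it also applies with more than four iterations, since the extra colours can have weight zero. Thm. 4.8 is proved for GPR only. We do not treat fewer than four iterations, set-valued hashing (Chen 2025), or search with symmetry pruning.

## 6 Conclusion

We showed that no algorithm can decide from the training plans whether WL-GOOSE learns a reliable heuristic for Ferry, and that no computable validation size settles the question. The model is linear, its predictions are determined by small tasks, and the domain has a trivial general solution. The undecidability arises from running search on the predictions.

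Any sound and effective method for certifying these heuristics must therefore miss some reliable ones. A complete theory of scaling has to restrict the weights, the data or the test tasks, or change the search algorithm. Finding the mildest restrictions that make reliability decidable is a natural next step.
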